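\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\RR{\mathbb R}
\def\R{{\mathcal R}}
\def\F{{\mathcal F}}
\def\X{{\mathcal X}}
\def\Y{{\mathcal Y}}
\def\Sol{{\mathcal S}}
\def\LL{{\mathcal L}}
\def\CC{{\mathcal C}}
\def\d{\delta}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\one{{\mathbf 1}}

\begin{document}

\title[Block coordinate descent with convex penalties]{Block coordinate descent with convex penalties for linear ill-posed problems: the stationary ergodic orders that always regularize are the Markov chains}
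\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider an ill-posed equation $\sum_{i=1}^b A_ix_i=y$, where the $A_i$ are bounded linear operators from Banach spaces into a Hilbert space. We study block coordinate descent with a block separable, strongly convex and possibly nonsmooth penalty, assuming that a solution of finite penalty exists and that the constant step sizes lie below the usual descent threshold. We prove that, if the blocks are selected by any irreducible Markov chain, then the iterates for exact data converge in norm to a solution almost surely. For noisy data, the discrepancy principle with any $\tau>1$ gives convergence to the same solution in every $p$-th mean. This includes independent sampling and the cyclic order, and so answers a question of Rabanser, Neumann and Haltmeier and of Jin and Liu, also in the presence of a penalty. Conversely, for every stationary ergodic order that visits all blocks and is not a Markov chain, we construct a compact injective operator and a nearly quadratic penalty for which the iterates are almost surely unbounded. In particular, random reshuffling can diverge, and so can symmetric sweeps over three or more blocks.
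\end{abstract}

\maketitle

\section{\bf Introduction}

We study linear ill-posed equations whose unknown is divided into blocks,
\begin{equation}\label{problem}
Ax:=\sum_{i=1}^b A_ix_i=y .
\end{equation}
Each $A_i$ is a bounded linear operator from a real Banach space $X_i$ into a real Hilbert space $\Y$, and $\X:=X_1\times\cdots\times X_b$ is normed by $\|x\|^2=\sum_i\|x_i\|^2$. The blocks may be the frames of a video, the channels of a spectral image, or the restrictions of a function to subdomains. The available data $y^\d$ satisfy $\|y^\d-y\|\le\d$. Prior knowledge such as nonnegativity or sparsity enters through a penalty $\R(x)=\sum_i\R_i(x_i)$. The following method changes one block per step.

\begin{algorithm}\label{alg}
Given $\xi_0^\d=\xi_0\in\X^*$, let $x_0^\d=x_0$ minimize $\R-\la\xi_0,\cdot\ra$. For $k\ge0$ do the following:
\begin{enumerate}
\item[(i)] take the next index $i=i_k\in\{1,\dots,b\}$ and the residual $r_k^\d:=Ax_k^\d-y^\d$;
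\item[(ii)] set $\xi^\d_{k+1,i}=\xi^\d_{k,i}-\gamma_iA_i^*r_k^\d$ and
$$
x^\d_{k+1,i}=\arg\min_{z\in X_i}\big\{\R_i(z)-\la\xi^\d_{k+1,i},z\ra\big\};
$$
\item[(iii)] leave the other blocks of $\xi_k^\d$ and $x_k^\d$ unchanged.
\end{enumerate}
\end{algorithm}

We call $\{i_k\}$ the \emph{order}. For $\R=\frac12\|\cdot\|^2$ on Hilbert spaces, Algorithm \ref{alg} is plain block coordinate descent for the least squares functional. Our standing hypotheses are as follows.

\begin{assumption}\label{ass}
Each $\R_i:X_i\to(-\infty,\infty]$ is proper and lower semi-continuous, and for some $\kappa>0$
$$
\R_i(tz+(1-t)z')+\kappa t(1-t)\|z-z'\|^2\le t\R_i(z)+(1-t)\R_i(z')
$$
for all $z,z'\in X_i$ and $0<t<1$. The set $\Sol:=\{x\in\operatorname{dom}\R: Ax=y\}$ is nonempty. The step sizes $\gamma_i>0$ satisfy $\gamma_i\|A_i\|^2<4\kappa$.
\end{assumption}

The minimizer in step (ii) then exists, is unique, and is a Lipschitz function of $\xi^\d_{k+1,i}$. For $\xi\in\partial\R(x)$, the Bregman distance $D_\R^\xi(z,x):=\R(z)-\R(x)-\la\xi,z-x\ra$ is at least $\kappa\|z-x\|^2$, and the same holds in each block; see \cite{Z}.

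Rabanser, Neumann and Haltmeier \cite{RNH} analyzed the quadratic penalty and essentially cyclic orders for operators of tensor product form, and left general operators as an open problem. Jin and Liu \cite{JL} restated this problem for the cyclic order and turned to independent uniform sampling. For the quadratic penalty they obtained almost sure weak convergence in separable Hilbert spaces, and strong convergence in the tensor product case. They also introduced Algorithm \ref{alg} with a general penalty. Their convergence theorems for it require a finite dimensional space and a real valued $\R$. For noisy data they require in addition a uniform bound on the iterates.

Results from optimization do not fill these gaps. The random block iterations of Combettes and Pesquet \cite{CP} converge only weakly in general. Markov chain orders were studied by Sun, Sun, Xu and Yin \cite{SSXY} in finite dimensions, with estimates for gradients and objective values. The cyclic Bregman methods of Benning, Riis and Sch\"onlieb \cite{BRS} are finite dimensional as well. There is a developed theory for methods that split the data instead of the unknown \cite{J26,JLZ,JW}. It relies on the decrease of the Bregman distance to a solution, a property that Algorithm \ref{alg} lacks.

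In this paper we determine all stationary ergodic orders for which Algorithm \ref{alg} can be relied on.
\begin{itemize}
\item If the order is an irreducible Markov chain, then under Assumption \ref{ass} alone the iterates for exact data converge in norm to a solution almost surely (Theorem \ref{thm:exact}). The discrepancy principle with any $\tau>1$ makes the algorithm a regularization method (Theorem \ref{thm:noisy}). The chain may be periodic and need not be reversible, so the cyclic order is included.
\item If the order is stationary and ergodic, visits every block, and is not a Markov chain, then there is a problem satisfying Assumption \ref{ass} for which the iterates are almost surely unbounded (Theorem \ref{thm:div}). The operator is compact and injective, and $\gamma\|A\|^2$ is as small as we please. The penalty is not quadratic, but its gradient is as close as we please to the identity in the Lipschitz seminorm.
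\end{itemize}
Thus cyclic selection and independent sampling both work, while random reshuffling, often regarded as a compromise between them, does not always work.

The proof of convergence begins with the Poisson equation of the chain, a standard tool in stochastic approximation \cite{BMP}. Here it yields an exact conservation law with two correction terms: a fixed monotone operator applied to the iterate, and a martingale. The operator is not symmetric in general, so we do not obtain a decreasing distance. We bound instead the averages of the Bregman distances by means of the summed residuals, which are the dual variable of the dual gradient method \cite{J22}, and then pass from averages to single iterates. The martingale is controlled although we have no bound on $\sum_k\|Ax_k-y\|^2$. For an order that is not Markovian, we exploit the dependence between its past and its future to push the iterates repeatedly in one direction.

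Section \ref{sect2} contains the convergence analysis. The divergent examples are constructed in Section \ref{sect3}, and Section \ref{sect4} records what remains open.

\section{\bf Convergence analysis}\label{sect2}

In this section Assumption \ref{ass} holds and $\{i_k\}$ is an irreducible, time-homogeneous Markov chain on $\{1,\dots,b\}$ with any initial distribution. Its transition matrix is $Q$ and its invariant distribution is $\pi$. Let $\F_k:=\sigma(i_0,\dots,i_{k-1})$. This $\sigma$-algebra is finite and $x_k^\d$ is $\F_k$-measurable. We ignore atoms of probability zero.

We allow $\d=0$ and omit the superscript $\d$ until it is needed. The letter $C$ denotes constants that depend only on $b$, $Q$, $\kappa$, the $\gamma_i$ and the $\|A_i\|$.

\subsection{\bf A conservation law}

As in the analysis of the linearized Bregman iteration \cite{BB}, we subtract a quadratic term from the penalty. Put
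$$
\Psi(x):=\sum_{i=1}^b\frac1{\pi_i}\Big(\frac{\R_i(x_i)}{\gamma_i}-\frac14\|A_ix_i\|^2\Big),\qquad
\zeta_{k,i}:=\frac1{\pi_i}\Big(\frac{\xi_{k,i}}{\gamma_i}-\frac12A_i^*A_ix_{k,i}\Big),
$$
and $D_k(z):=\Psi(z)-\Psi(x_k)-\la\zeta_k,z-x_k\ra$. Then $D_k(z)=\sum_iD_{k,i}(z)$ with
$$
D_{k,i}(z):=\frac1{\pi_i}\Big(\frac1{\gamma_i}D_{\R_i}^{\xi_{k,i}}(z_i,x_{k,i})-\frac14\|A_i(z_i-x_{k,i})\|^2\Big).
$$
Since $\gamma_i\|A_i\|^2<4\kappa$, the function $\Psi$ is strongly convex, each $D_{k,i}$ is nonnegative, and
\begin{equation}\label{coerc}
\kappa\|z-x_k\|^2\le D_\R^{\xi_k}(z,x_k)\le CD_k(z).
\end{equation}
We shall use the three-point identity
\begin{equation}\label{three}
\la\zeta_k-\zeta_n,x_k-z\ra=D_k(z)+D_n(x_k)-D_n(z),\qquad z\in\operatorname{dom}\R .
\end{equation}

Let $d_k:=x_{k+1}-x_k$ and $\omega_k:=\|r_k\|^2-\|r_{k+1}\|^2$. Only block $i=i_k$ of $\zeta_k$ changes in step $k$, and
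\begin{equation}\label{step}
\zeta_{k+1,i}-\zeta_{k,i}=-\pi_i^{-1}A_i^*\big(r_k+\tfrac12Ad_k\big),\qquad Ad_k=r_{k+1}-r_k.
\end{equation}
Hence $D_k(x_{k+1})+D_{k+1}(x_k)=\la\zeta_{k+1}-\zeta_k,d_k\ra=\omega_k/(2\pi_{i_k})$. In particular, $\|r_k\|$ is nonincreasing and
\begin{equation}\label{descent}
\|d_k\|^2+D_{k+1}(x_k)\le C\omega_k\le C\|r_k\|^2 .
\end{equation}

For $v\in\RR^b$ write $A[v]x:=\sum_iv_iA_ix_i$. Let $\mathbf e_l$ be the unit vectors of $\RR^b$ and $\one:=(1,\dots,1)$. By irreducibility, $I-Q$ is invertible on functions with $\pi$-mean zero. So there are vectors $g(l),h(l)\in\RR^b$ with
\begin{equation}\label{poisson}
h(l)=\sum_mQ_{lm}g(m),\qquad g(l)-h(l)=\pi_l^{-1}\mathbf e_l-\one,\qquad \sum_l\pi_lg(l)=0 .
\end{equation}
For $k\ge1$ define
$$
\ve_k:=g(i_k)-h(i_{k-1})\in\RR^b,\qquad q_k:=A[h(i_{k-1})]^*r_k\in\X^*.
$$
The $\ve_k$ are bounded, and the Markov property gives $\EE[\ve_k|\F_k]=0$. For the cyclic order $\ve_k=0$. Define $K:\X\to\X^*$ by
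$$
Kx:=\frac12\sum_{l=1}^bA[\one+g(l)+h(l)]^*A_lx_l .
$$

\begin{lemma}\label{lem:law}
We have $\la Kx,x\ra\ge0$ for all $x\in\X$. For $k\ge1$,
\begin{equation}\label{law}
\zeta_{k+1}-\zeta_k+Kd_k-(q_{k+1}-q_k)=-A^*r_k-A[\ve_k]^*r_k .
\end{equation}
\end{lemma}

\begin{proof}
Let $G_l:=A[g(l)]x$ and $H_l:=A[h(l)]x=\sum_mQ_{lm}G_m$. By \eqref{poisson}, $A_lx_l=\pi_l(Ax+G_l-H_l)$ and $\sum_l\pi_lG_l=0$. Therefore
\begin{align*}
2\la Kx,x\ra&=\sum_l\pi_l\la Ax+G_l-H_l,Ax+G_l+H_l\ra\\
&=\|Ax\|^2+\sum_l\pi_l\big(\|G_l\|^2-\|H_l\|^2\big).
\end{align*}
This is nonnegative by Jensen's inequality and $\pi Q=\pi$.

Now write $g=g(i_k)$ and $h=h(i_k)$. By \eqref{step} and \eqref{poisson},
\begin{align*}
\zeta_{k+1}-\zeta_k&=-A[\one+g-h]^*\big(r_k+\tfrac12Ad_k\big)\\
&=-A^*r_k-A[g]^*r_k+A[h]^*r_{k+1}-\tfrac12A[\one+g+h]^*Ad_k .
\end{align*}
The last two terms are $q_{k+1}-Kd_k$, and $A[g]^*r_k=A[\ve_k]^*r_k+q_k$.
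\end{proof}

\begin{lemma}\label{lem:local}
Let $z\in\operatorname{dom}\R$, $e_k:=x_k-z$ and $1\le s<t$. Along every sample path,
\begin{multline}\label{local}
\frac12D_t(z)+\sum_{k=s}^{t-1}\la r_k,Ae_k\ra+\sum_{k=s}^{t-1}\la r_k,A[\ve_k]e_k\ra\\
\le 2D_s(z)+C\|r_s\|^2+C\big(\|r_s\|^2-\|r_t\|^2\big)^{1/2}\Big(\sum_{k=s}^{t-1}\|e_k\|^2\Big)^{1/2}.
\end{multline}
\end{lemma}

\begin{proof}
By \eqref{three} and \eqref{descent},
\begin{equation}\label{onestep}
D_{k+1}(z)-D_k(z)\le\la\zeta_{k+1}-\zeta_k,e_k\ra+C\omega_k .
\end{equation}
Insert \eqref{law} and sum over $s\le k<t$. The terms $\la Kd_k,e_k\ra$ give the last term of \eqref{local}, by \eqref{descent} and the Cauchy--Schwarz inequality. Moreover,
$$
\sum_{k=s}^{t-1}\la q_{k+1}-q_k,e_k\ra=\la q_t,e_t\ra-\la q_s,e_s\ra-\sum_{k=s}^{t-1}\la q_{k+1},d_k\ra .
$$
Since $d_k$ lives in one block, $|\la q_{k+1},d_k\ra|\le C|\la r_{k+1},Ad_k\ra|$. As $2\la r_{k+1},Ad_k\ra=\|Ad_k\|^2-\omega_k$, this is at most $C\omega_k$. The two boundary terms are at most $C\|r_s\|(\|e_s\|+\|e_t\|)\le\frac12D_t(z)+D_s(z)+C\|r_s\|^2$. Finally, $\sum_{k=s}^{t-1}\omega_k\le\|r_s\|^2$.
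\end{proof}

\subsection{\bf Stability estimates}

Fix $z\in\Sol$ and $n\ge1$, and write
$$
e_k:=x_k-z,\qquad D_k:=D_k(z),\qquad V_k=V_k(z):=D_k+k\|r_k\|^2 .
$$
Note that $\|Ae_k-r_k\|\le\d$. For $k\ge n$ put
$$
S_k:=\sum_{l=n}^{k-1}r_l,\qquad \mu_{k,i}:=\sum_{l=n}^{k-1}\ve_{l,i}r_l,\qquad N_k:=\sum_{l=n}^{k-1}\la r_l,A[\ve_l]e_l\ra .
$$
The effect of the martingales on $[n,T]$ is measured by
$$
\nu_{n,T}=\nu_{n,T}(z):=\max_{n\le j\le k\le T}\ \max_i\ \max\big\{|\la\mu_{j,i},A_ie_{k,i}\ra|,\,|N_k|\big\}.
$$
The next estimate holds along every sample path, so $z$ may depend on the path.

\begin{lemma}\label{lem:path}
Let $\beta\ge V_n+T\d^2+\nu_{n,T}$. For $n\le j\le k\le T$ and all $i$,
$$
V_k+D_n(x_k)+k^{-1}\|S_k\|^2+|\la S_j,A_ie_{k,i}\ra|\le C\beta .
$$
\end{lemma}

\begin{proof}
\emph{Step 1: averages.} Summing \eqref{law} gives
\begin{equation}\label{sumlaw}
\zeta_j-\zeta_n+K(x_j-x_n)-(q_j-q_n)+(A_i^*\mu_{j,i})_{i=1}^b=-A^*S_j .
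\end{equation}
Take $j=k$, pair with $e_k$ and use \eqref{three}:
\begin{multline}\label{paired}
D_k+D_n(x_k)-D_n+\la S_k,Ae_k\ra\\
=-\la K(x_k-x_n),e_k\ra+\la q_k-q_n,e_k\ra-\sum_i\la\mu_{k,i},A_ie_{k,i}\ra .
\end{multline}
Since $K$ is monotone and $e_k=(x_k-x_n)+e_n$, the first term on the right is at most $C\|x_k-x_n\|\|e_n\|$. The second is at most $C\|r_n\|\|e_k\|$. By \eqref{coerc} and Young's inequality,
\begin{equation}\label{dual}
\tfrac12D_k+\tfrac12D_n(x_k)+\la S_k,r_k\ra\le C\beta+\d\|S_k\| .
\end{equation}
We have $2\la S_k,r_k\ra=\|S_{k+1}\|^2-\|S_k\|^2-\|r_k\|^2$ and $\|r_k\|^2\le\beta$. Thus for $n\le t\le T$,
$$
\sum_{k=n}^{t-1}D_k+\|S_t\|^2\le Ct\beta+2t\d\max_{n\le k\le t}\|S_k\| .
$$
The right side is nondecreasing in $t$, so it also bounds $\max_{n\le k\le t}\|S_k\|^2$. Using $t\d^2\le\beta$ we get
\begin{equation}\label{aver}
\sum_{k=n}^{t-1}D_k+\|S_t\|^2\le Ct\beta .
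\end{equation}

\emph{Step 2: single iterates.} Since $\la r_k,Ae_k\ra\ge\frac12\|r_k\|^2-\frac12\d^2$, Lemma \ref{lem:local} gives, for $n\le s<t\le T$,
\begin{equation}\label{primal}
D_t+(t-s)\|r_t\|^2\le C\Big(D_s+\|r_s\|^2+t\d^2+\nu_{n,T}+\|r_s\|\Big(\sum_{k=s}^{t-1}D_k\Big)^{1/2}\Big).
\end{equation}
If $n<t\le2n$, then $t\|r_t\|^2\le t\|r_n\|^2\le2\beta$, and \eqref{primal} with $s=n$ and \eqref{aver} give $V_t\le C\beta$.

Let $t>2n$ and $B:=\max_{n\le k\le T}V_k$. The interval $[t/2,3t/4]$ contains at least $t/8$ integers. By \eqref{aver}, one of them satisfies $D_s\le C\beta$. Also $\|r_s\|^2\le\min\{\beta,2B/t\}$, so \eqref{primal} gives $V_t\le C\beta+C\sqrt{B\beta}$. Therefore $B\le C\beta+C\sqrt{B\beta}$, that is, $B\le C\beta$.

It follows that $\|S_j\|(\|r_k\|+\d)\le C\beta$ for $n\le j\le k\le T$. Then \eqref{dual} gives $D_n(x_k)\le C\beta$.

\emph{Step 3: single blocks.} Pair block $i$ of \eqref{sumlaw} with $e_{k,i}$. By the bounds already proved,
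\begin{align*}
-\la S_j,A_ie_{k,i}\ra&\le\la\zeta_{j,i}-\zeta_{n,i},e_{k,i}\ra+C\beta\\
&=D_{j,i}(z)-D_{j,i}(x_k)-D_{n,i}(z)+D_{n,i}(x_k)+C\beta\le C\beta .
\end{align*}
The sum of the $b$ numbers $\la S_j,A_ie_{k,i}\ra$ is $\la S_j,Ae_k\ra$, which has modulus at most $C\beta$. Each of them is at least $-C\beta$, so each has modulus at most $C\beta$.
\end{proof}

The bound $\|r_k\|^2\le C\beta/k$ is not enough to make the martingales converge. We shall show, however, that $r_k$ is close to an average of earlier residuals, and Step 3 shows that such averages are nearly orthogonal to every $A_ie_{k,i}$.

\begin{lemma}\label{lem:mart}
Let $1\le n\le T$ and $0<\eta\le1$. Fix an atom of $\F_n$, an element $z\in\Sol$, and a number $\beta>0$ with $\beta\ge V_n+T\d^2$ on this atom. Then, on the atom,
$$
\PP(\nu_{n,T}>\eta\beta\,|\,\F_n)\le C\eta^{-1}n^{-1/8}.
$$
\end{lemma}

\begin{proof}
All expectations are conditional on the atom. Let $\theta$ be the first $k\in[n,T]$ with $\nu_{n,k}>\beta$, and $\theta:=T$ if there is none. This is a stopping time. By Markov's inequality it suffices to prove
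\begin{equation}\label{goal}
\EE[\nu_{n,\theta}]\le Cn^{-1/8}\beta .
\end{equation}
We may assume $T>n$, so that $\theta>n$. Apply Lemma \ref{lem:path} on $[n,\theta-1]$. For the last step use $\|d_{\theta-1}\|^2\le C\|r_{\theta-1}\|^2\le C\beta/(\theta-1)$. This gives
\begin{equation}\label{stopped}
j\|r_j\|^2+\|e_k\|^2+|\la S_j,A_ie_{k,i}\ra|\le C\beta\qquad(n\le j<\theta,\ j\le k\le\theta).
\end{equation}

\emph{Step 1: the residual varies slowly.} Apply Lemma \ref{lem:local} with $x_s$ in place of $z$. Then $A(x_k-x_s)=r_k-r_s$, and $\|x_k-x_s\|^2\le C(t-s)(\|r_s\|^2-\|r_t\|^2)$ by \eqref{descent}. The sum involving $\ve_k$ has conditional mean zero given $\F_s$. Since
$$
\|r_k-r_s\|^2=2\la r_k,r_k-r_s\ra+\|r_s\|^2-\|r_k\|^2,
$$
we obtain
\begin{equation}\label{slow}
\EE\Big[\sum_{k=s}^{t-1}\|r_k-r_s\|^2\Big|\F_s\Big]\le C\|r_s\|^2+C(t-s)\EE\big[\|r_s\|^2-\|r_t\|^2\big|\F_s\big].
\end{equation}

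Define $t_0:=n$, $w_m:=\lceil t_m^{3/4}\rceil$ and $t_{m+1}:=t_m+w_m$. Then $w_{m-1}\le w_m\le2w_{m-1}$. Each interval $[L,2L)$ with $L=2^pn$ contains at most $2L^{1/4}$ of the $t_m$. Consequently
\begin{equation}\label{windows}
\sum_{m\ge0}w_m^{-1/2}\le Cn^{-1/8},\qquad\sum_{m\ge0}w_m^{-1}\le Cn^{-1/2}.
\end{equation}
For $t_m\le l<t_{m+1}$ let $\bar r_l:=(S_{t_m}-S_{t_{m-1}})/w_{m-1}$ if $m\ge1$, and $\bar r_l:=0$ if $m=0$. Thus $\bar r_l$ is $\F_l$-measurable. We claim that
\begin{equation}\label{G}
G:=\EE\sum_{l=n}^{\theta-1}\|r_l-\bar r_l\|^2\le Cn^{-1/4}\beta .
\end{equation}
The window $m=0$ contributes at most $w_0\beta/n\le2n^{-1/4}\beta$. For $m\ge1$ put $s=t_{m-1}$ and $t=t_{m+1}$. By convexity,
$$
\sum_{l=t_m}^{t_{m+1}-1}\|r_l-\bar r_l\|^2\le C\sum_{k=s}^{t-1}\|r_k-r_s\|^2 .
$$
If $s\in[L,2L)$, this window contributes only on the event $\{\theta>L\}\in\F_s$. Apply \eqref{slow} and sum over these $m$. Here $t-s\le CL^{3/4}$, and the intervals $[s,t)$ cover each integer at most twice. The total is therefore at most
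$$
C(L^{1/4}+L^{3/4})\,\EE\big[1_{\{\theta>L\}}\|r_L\|^2\big]\le CL^{-1/4}\beta ,
$$
by \eqref{stopped}. Summing over $L=2^pn$ proves \eqref{G}.

\emph{Step 2: the martingales.} By \eqref{stopped},
\begin{equation}\label{orth}
|\la\bar r_l,A_ie_{k,i}\ra|\le C\beta/w_m\qquad(t_m\le l<t_{m+1},\ l<\theta,\ l\le k\le\theta).
\end{equation}
Split $\mu_{j,i}=\mu'_{j,i}+\mu''_{j,i}$, where $\mu'_{j,i}:=\sum_{l=n}^{j-1}\ve_{l,i}(r_l-\bar r_l)$. Doob's inequality gives $\EE\max_{j\le\theta}\|\mu'_{j,i}\|^2\le CG$. Hence
$$
\EE\max_{n\le j\le k\le\theta}|\la\mu'_{j,i},A_ie_{k,i}\ra|\le C\sqrt{\beta G}\le Cn^{-1/8}\beta .
$$
Since $\bar r_l$ is constant on each window, \eqref{orth} shows that for $n\le j\le k\le\theta$,
$$
|\la\mu''_{j,i},A_ie_{k,i}\ra|\le\sum_{m\ge1}\frac{C\beta}{w_m}\max_{t_m\le u<t_{m+1}}\Big|\sum_{l=t_m}^{u}\ve_{l,i}\Big| .
$$
The right side does not depend on $j$ or $k$. By Doob's inequality and \eqref{windows}, its expectation is at most $C\beta\sum_mw_m^{-1/2}\le Cn^{-1/8}\beta$. Finally, Doob's inequality and \eqref{orth} give
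$$
\EE\max_{n\le k\le\theta}N_k^2\le C\,\EE\sum_{l=n}^{\theta-1}\sum_i\la r_l,A_ie_{l,i}\ra^2\le C\beta G+C\beta^2\sum_mw_m^{-1}\le Cn^{-1/4}\beta^2 .
$$
These three estimates prove \eqref{goal}.
\end{proof}

\subsection{\bf Strong convergence}

Although $\X$ need not be reflexive, the sublevel sets of $\Psi$ are weakly compact. To see this, take a decreasing sequence of nonempty closed convex subsets of a sublevel set, and let $z_m$ minimize $\Psi$ on the $m$-th one. Strong convexity gives $\|z_l-z_m\|^2\le C(\Psi(z_l)-\Psi(z_m))$ for $l\ge m$. The values $\Psi(z_m)$ are nondecreasing and bounded, so $z_m$ converges to a point of the intersection. By \v Smulian's theorem, a closed convex set in which all such intersections are nonempty is weakly compact. By the Eberlein--\v Smulian theorem it is then weakly sequentially compact \cite[V.6]{DS}.

\begin{theorem}\label{thm:exact}
Let Assumption \ref{ass} hold, let the order be an irreducible Markov chain, and run Algorithm \ref{alg} with exact data. There is a random element $x^*$ of $\Sol$ such that, almost surely,
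$$
\|x_k-x^*\|\to0,\qquad D_\R^{\xi_k}(x^*,x_k)\to0,\qquad k\|Ax_k-y\|^2\to0 .
$$
\end{theorem}

\begin{proof}
Fix $z\in\Sol$ and let $\nu_n(z):=\sup_T\nu_{n,T}(z)$. Use Lemma \ref{lem:mart} with $\d=0$, $\beta=V_n+1$ and $\eta=n^{-1/16}$, and let $T\to\infty$. By the Borel--Cantelli lemma, almost surely
$$
\nu_n(z)\le n^{-1/16}(V_n+1)\quad\text{for all large $n$ that are powers of $2$.}
$$
Fix such a path. Lemma \ref{lem:path}, applied at one such $n$, shows that $V_k$ and $D_n(x_k)$ are bounded in $k$. Since $\nu_{n'}(z)\le2\nu_n(z)$ for $n'\ge n$, it follows that $\nu_n(z)\to0$. It also follows that $x_k$ and $\Psi(x_k)$ are bounded and that $r_k\to0$.

The means $T^{-1}\sum_{k<T}x_k$ lie in a sublevel set of $\Psi$. So they converge weakly, along some sequence $T_m\to\infty$, to a point $x^*$, and $x^*\in\Sol$. The inequality $|\la\mu_{j,i},A_i(x_{k,i}-z_i)\ra|\le\nu_n(z)$ holds for all $k\ge j$. Averaging in $k$ shows that it holds with $x^*$ in place of $x_k$. Therefore
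$$
\nu_n(x^*)\le(b+1)\nu_n(z)\to0 .
$$
From now on $e_k$, $D_k$ and $V_k$ refer to $x^*$. By Lemma \ref{lem:path}, $B:=\sup_kV_k<\infty$.

Fix $n$, sum \eqref{paired} over $n\le k<T_m$, divide by $T_m$, and let $m\to\infty$. The terms behave as follows.
\begin{itemize}
\item The averages of $D_n(x_k)$ have lower limit at least $D_n(x^*)$, because $D_n(\cdot)$ is convex and weakly lower semi-continuous.
\item The averages of $\la S_k,r_k\ra$ have lower limit at least $0$, because $\sum_{k=n}^{T-1}\la S_k,r_k\ra\ge-\frac12\sum_{k=n}^{T-1}\|r_k\|^2$ and $r_k\to0$.
\item Monotonicity gives $-\la K(x_k-x_n),e_k\ra\le\la K(x_n-x^*),e_k\ra$. The averages of this bound and of $\la q_k-q_n,e_k\ra$ tend to $0$. Indeed, the averages of $e_k$ tend weakly to $0$, and $q_k\to0$.
\end{itemize}
Thus $E_m:=T_m^{-1}\sum_{k<T_m}D_k$ satisfies $\limsup_mE_m\le b\nu_n(x^*)$ for every $n$. Hence $E_m\to0$.

Choose an integer $s\in[T_m/2,3T_m/4]$ with $D_s\le8E_m$. By \eqref{primal} with $n=s$ and $t=T_m$,
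$$
V_{T_m}\le C\big(E_m+\|r_s\|^2+\nu_s(x^*)+\sqrt{BE_m}\big)\to0 .
$$
Lemma \ref{lem:path} with $n=T_m$ now gives
$$
\sup_{k\ge T_m}V_k\le C\big(V_{T_m}+\nu_{T_m}(x^*)\big)\to0 .
$$
By \eqref{coerc} this proves the three limits. The element $x^*$ is measurable, being the almost sure limit of $x_k$.
\end{proof}

For the cyclic order the limit can be identified. Define $L:\X\to\X^*$ by $(Lx)_i:=A_i^*\sum_{l<i}A_lx_l$, and put $\Gamma:=\operatorname{diag}(\gamma_i)$ and $\tilde\R(x):=\sum_i\R_i(x_i)/\gamma_i$.

\begin{proposition}\label{prop:cyclic}
If $i_k=(k\bmod b)+1$, then $x^*$ is the unique element of $\Sol$ with
\begin{equation}\label{VI}
\tilde\R(x)-\tilde\R(x^*)+\la L(x^*-x_0)-\Gamma^{-1}\xi_0,x-x^*\ra\ge0\quad\text{for all }x\in\Sol .
\end{equation}
\end{proposition}

\begin{proof}
If $k$ is a multiple of $b$, then $\Gamma^{-1}(\xi_{k+b}-\xi_k)+L(x_{k+b}-x_k)=-A^*r_k$. So $\Gamma^{-1}(\xi_k-\xi_0)+L(x_k-x_0)$ annihilates $x-x^*$ for $x\in\Sol$. Moreover,
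$$
\tilde\R(x)-\tilde\R(x^*)-\la\Gamma^{-1}\xi_k,x-x^*\ra\ge-CD_\R^{\xi_k}(x^*,x_k).
$$
Letting $k\to\infty$ gives \eqref{VI}.

By strong convexity, the right side of \eqref{VI} can be raised to $\kappa\sum_i\|x_i-x_i^*\|^2/\gamma_i$. If $v$ is the difference of two solutions, then $Av=0$, and adding the two inequalities gives
$$
2\kappa\sum_i\|v_i\|^2/\gamma_i\le-\la Lv,v\ra=\tfrac12\sum_i\|A_iv_i\|^2 .
$$
The step size condition forces $v=0$.
\end{proof}

\begin{remark}
If $\Sol$ has more than one element, $x^*$ need not minimize $\R$ on $\Sol$. Take the scalar equation $x_1+x_2=1$ with $\R=\frac12\|\cdot\|^2$, $x_0=0$ and $\gamma_i=3/4$. In any order both coordinates are nondecreasing and stay in $[0,1]$, and the one selected first is at least $3/4$ after one step. So the limit is not $(\frac12,\frac12)$. The identification of the limit with the minimum norm solution in \cite[Remark 2.5]{JL} therefore does not hold in general. The argument there treats the limit as if it were $\F_k$-measurable.
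\end{remark}

\subsection{\bf The discrepancy principle}

Fix $\tau>1$, on which constants may now depend. For $\d>0$ the discrepancy principle selects
\begin{equation}\label{DP}
k_\d:=\inf\{k\ge0:\|Ax_k^\d-y^\d\|\le\tau\d\}.
\end{equation}

\begin{lemma}\label{lem:DP}
Fix $n\ge1$, an atom of $\F_n$, $z\in\Sol$, and $\beta\ge V_n+n\d^2$. With conditional probability at least $1-Cn^{-1/8}$,
$$
\d^2k_\d\le C\beta\quad\text{and}\quad V_k\le C\beta\ \text{ for }n\le k\le k_\d .
$$
\end{lemma}

\begin{proof}
Let $M\ge2$ be an integer to be chosen. Put $t_j:=M^j\lceil\beta/\d^2\rceil$ and $T:=t_{M^2}$, so that $t_0\ge n$. Suppose that $\nu_{n,T}\le\beta$ and $k_\d>T$. Lemma \ref{lem:path} on $[n,t]$ gives
$$
V_k\le Ct\d^2\quad\text{for }n\le k\le t,\ t_0\le t\le T,
$$
with $C$ independent of $M$. In particular, $\|r_{t_0}\|^2\le C\d^2$. Hence, for some $j<M^2$, the times $s=t_j$ and $t=Ms$ satisfy $\|r_s\|^2-\|r_t\|^2\le C\d^2/M^2$. For $k\le T$ we have
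$$
\la r_k,Ae_k\ra\ge\|r_k\|(\|r_k\|-\d)\ge\tau(\tau-1)\d^2 .
$$
Lemma \ref{lem:local} then gives
$$
\tau(\tau-1)(M-1)s\d^2\le2\beta+Cs\d^2+C\frac{\d}{M}\,t\d\le Cs\d^2 .
$$
Fix $M$ so large that this is impossible. Then $\nu_{n,T}\le\beta$ implies $k_\d\le T$.

For this $M$ we have $T\d^2\le C\beta$. So $\nu_{n,T}\le\beta$ also implies $V_k\le C\beta$ on $[n,T]$, by Lemma \ref{lem:path}. Lemma \ref{lem:mart}, applied with $\beta+T\d^2$ in place of $\beta$ and $\eta=\beta/(\beta+T\d^2)$, shows that $\nu_{n,T}\le\beta$ has the required probability.
\end{proof}

\begin{theorem}\label{thm:noisy}
Let Assumption \ref{ass} hold and let the order be an irreducible Markov chain. Let $x^*$ be the limit in Theorem \ref{thm:exact}, and use the same sample path for all noise levels. Let $k_\d$ be given by \eqref{DP} with any $\tau>1$, or be deterministic with $k_\d\to\infty$ and $\d^2k_\d\to0$ as $\d\to0$. Then $k_\d$ is finite almost surely, $\d^2k_\d\to0$ in probability, and
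$$
\lim_{\d\to0}\EE\big[\|x^\d_{k_\d}-x^*\|^p\big]=0\quad\text{for every }1\le p<\infty .
$$
\end{theorem}

\begin{proof}
Letting $n\to\infty$ in Lemma \ref{lem:DP} shows that the index \eqref{DP} is finite almost surely. For a deterministic $k_\d\ge n$, the conclusion of Lemma \ref{lem:DP} holds whenever $\beta\ge V_n+k_\d\d^2$. This follows from Lemmas \ref{lem:path} and \ref{lem:mart} with $T=k_\d$. We now restore the superscript $\d$.

\emph{Convergence in probability.} Fix $\beta>0$. For exact data let
$$
\Omega_n:=\Big\{\inf_{z\in\Sol}V_n(z)<\beta\Big\}\in\F_n .
$$
The proof of Theorem \ref{thm:exact} shows that $V_n(x^*)\to0$ almost surely, so $\PP(\Omega_n)\to1$. Fix $n$. On each of the finitely many atoms in $\Omega_n$ choose $z\in\Sol$ with $V_n(z)<\beta$.

As $\d\to0$, induction gives $\zeta_n^\d\to\zeta_n$ and $x_n^\d\to x_n$. Moreover, $D_n^\d(z)=\Psi(z)+\Psi^*(\zeta_n^\d)-\la\zeta_n^\d,z\ra$, and the conjugate $\Psi^*$ is continuous. Hence $V_n^\d(z)\to V_n(z)$. For small $\d$, Lemma \ref{lem:DP} or its a priori version therefore applies on each of these atoms. With conditional probability at least $1-Cn^{-1/8}$ we get
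$$
\d^2k_\d+\|x^\d_{k_\d}-z\|^2\le C\beta .
$$
This includes the case $k_\d<n$ in \eqref{DP}, where \eqref{descent} gives $\|x^\d_n-x^\d_{k_\d}\|^2\le Cn\d^2\le C\beta$. Since $\|z-x_n\|^2\le C\beta$, we conclude that
\begin{multline*}
\limsup_{\d\to0}\PP\big(\d^2k_\d+\|x^\d_{k_\d}-x^*\|^2>C\beta\big)\\
\le\PP(\Omega_n^c)+\PP(\|x_n-x^*\|^2>\beta)+Cn^{-1/8}.
\end{multline*}
The right side tends to $0$ as $n\to\infty$, and $\beta$ is arbitrary.

\emph{Moments.} Fix $z\in\Sol$ and put $W_k:=V_k^\d(z)+1$. Let $\d\le1$, and let $\d^2k_\d\le1$ in the deterministic case. In the case \eqref{DP}, $k_\d>n$ implies $n\d^2\le V_n^\d$. So in both cases we may take $\beta=2W_n$ on $\{k_\d>n\}$. This gives a constant $C_1\ge1$ such that, for all $n\ge1$,
$$
\PP\big(W_k>C_1W_n\text{ for some }n<k<k_\d\,\big|\,\F_n\big)\le C_1n^{-1/8}.
$$
By \eqref{onestep} and \eqref{step}, there is $C_2\ge1$ with $W_{k+1}\le C_2W_k$ for $k\ge1$. Define stopping times by $s_0:=n$ and
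$$
s_{j+1}:=\inf\{k:s_j<k<k_\d,\ W_k>C_1W_{s_j}\}.
$$
Then $\PP(s_j<\infty)\le(C_1n^{-1/8})^j$. On $\{s_j=\infty\}$ we have $W_k\le(C_1C_2)^jW_n$ for $n\le k\le k_\d$.

Given $p$, fix $n$ with $(C_1C_2)^pC_1n^{-1/8}\le\frac12$. The numbers $W_0,\dots,W_n$ are bounded uniformly in $\d$ and in the path. Thus $\EE[W_{k_\d}^p]$ is bounded uniformly in $\d$, for every $p$. The same is then true of the moments of $\|x^\d_{k_\d}-z\|$. By Fatou's lemma $\|x^*\|$ has all moments, and the assertion follows by uniform integrability.
\end{proof}

Taking $y^\d=y$ and a deterministic index shows that $\EE[\|x_k-x^*\|^p]\to0$ for exact data as well. For the cyclic order all these statements are deterministic.

\section{\bf Divergence for non-Markovian orders}\label{sect3}

In this section $\{i_k\}$ is stationary and ergodic, $\pi_i:=\PP(i_0=i)>0$ for all $i$, and $\{i_k\}$ is not a Markov chain. We extend it to a stationary sequence indexed by $\mathbb Z$, and write $\EE_a:=\EE[\,\cdot\,|\,i_0=a]$. The data are exact and $\xi_0=0$. The notation of Section \ref{sect2} is no longer in force.

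\subsection{\bf Dependence between past and future}

For an index $a$ and symmetric $m\times m$ matrices $T_1,\dots,T_b$ of norm less than $1$, put
$$
U^-:=\sum_{p\ge1}1_{\{i_{-p}=a\}}T_{i_{-1}}\cdots T_{i_{-p+1}},\qquad
U^+:=\sum_{q\ge1}1_{\{i_q=a\}}T_{i_{q-1}}\cdots T_{i_1},
$$
where empty products equal $I$. Stationarity gives $\EE_aU^+=\EE_aU^-$.

\begin{lemma}\label{lem:cov}
There are $a$, $m$ and a symmetric $m\times m$ matrix $F$ with the following property. For every $0<\eta\le1/2$ one can choose the $T_i$ with $(1-\eta)I<T_i<I$ and
$$
\CC:=\EE_a[U^+FU^-]-\EE_a[U^+]\,F\,\EE_a[U^-]\ne0 .
$$
\end{lemma}

\begin{proof}
Since the order is not Markovian, there is an $a$ such that $\{i_k\}_{k<0}$ and $\{i_k\}_{k>0}$ are dependent given $i_0=a$. So some cylinder event of the past and some cylinder event of the future have nonzero conditional covariance. Almost surely $a$ occurs infinitely often in both directions. Hence each of the two events is, up to a null set, a countable disjoint union of cylinders whose outermost index is $a$. It follows that there are events
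\begin{align*}
E^-&=\{i_{-p}=a,\ i_{-p+1}=u_1,\dots,i_{-1}=u_{p-1}\},\\
E^+&=\{i_1=u_{p+1},\dots,i_{q-1}=u_{p+q-1},\ i_q=a\}
\end{align*}
whose conditional covariance $c_0$ is not zero.

Let $m:=p+q$. Let $J_l$ have ones in positions $(l,l+1)$ and $(l+1,l)$ and zeros elsewhere. Take
$$
F:=J_p,\qquad T_i:=s\sum_{l\ne p,\ u_l=i}J_l,
$$
with $s$ small. Each $T_i$ preserves the splitting $\RR^p\oplus\RR^q$ and couples only neighbouring coordinates. Therefore $(U^+FU^-)_{m,1}=U^+_{m,p+1}U^-_{p,1}$, and uniformly in the path
$$
U^-_{p,1}=s^{p-1}1_{E^-}+O(s^p),\qquad U^+_{m,p+1}=s^{q-1}1_{E^+}+O(s^q).
$$
Thus $\CC_{m,1}=c_0s^{m-2}+O(s^{m-1})$, which is not zero for small $s\ne0$.

The series defining $\CC$ converge locally uniformly for complex matrices of norm less than $1$. So $\CC$ is real analytic on the convex set of symmetric tuples with $\max_i\|T_i\|<1$. As it is not identically zero, it cannot vanish on a nonempty open subset.
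\end{proof}

Fix such matrices and put $B_i:=(I-T_i)^{1/2}$. These are invertible and $\|B_i\|^2<\eta$. For symmetric $Z$ with $\|Z\|\le1/2$ we have
\begin{equation}\label{contr}
\tfrac14I\le T_a-B_aZB_a\le I-\tfrac12B_a^2 .
\end{equation}
Let $U^-(Z)$ be $U^-$ with $T_a$ replaced by $T_a-B_aZB_a$, and define
$$
\LL(Z):=-B_a\EE_a[U^-(Z)]B_a,\qquad\LL_0:=\LL(0),\qquad G:=B_a^{-1}FB_a^{-1}.
$$
The choice $Z=tG$ replaces $T_a$ by $T_a-tF$. Differentiate the products in $U^-(tG)$ factor by factor, and use stationarity to shift the differentiated factor to time $0$. The derivative of $\EE_a[U^-(tG)]$ at $t=0$ is then seen to be $-\EE_a[U^+FU^-]$. Hence
\begin{equation}\label{expand}
\LL(tG)=\LL_0+t\big(\LL_0G\LL_0+B_a\CC B_a\big)+O(t^2).
\end{equation}

\subsection{\bf An averaged equation}

Let $n\ge1$, $0<\epsilon\le1$ and $\Lambda:=\operatorname{diag}(30^{-1},\dots,30^{-n})$. Take the Euclidean spaces $X_i=\RR^m$ for $i\ne a$ and $X_a=\Y=\RR^m\times\RR^n$. Define
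$$
A_iv:=(B_iv,0)\quad(i\ne a),\qquad A_a(v,u):=\big(B_av,(\epsilon\Lambda)^{1/2}u\big).
$$
Let $y:=A\hat x$, where $\hat x_a:=(0,4\cdot\one)$ and $\hat x_i:=0$ for $i\ne a$. Thus $\|\hat x\|=4\sqrt n$. Take $\gamma_i=1$ for all $i$ and $\R_i=\frac12|\cdot|^2$ for $i\ne a$. Define $\R_a$ through its conjugate,
$$
\R_a^*(w,\lambda):=\tfrac12|w|^2+\tfrac12|\lambda|^2+\Phi(w,\lambda).
$$
Here $\Phi$ is smooth, vanishes near the origin, has bounded third derivatives, and satisfies $|\nabla\Phi|\le1$ and $\|\nabla^2\Phi\|\le1/2$. Then $x_{k,a}=\xi_{k,a}+\nabla\Phi(\xi_{k,a})$. Write $\xi_{k,a}=(w_k,\lambda_k)$ and
$$
f(w,\lambda):=\Lambda\big(4\cdot\one-\lambda-\Phi_\lambda(w,\lambda)\big).
$$
The next lemma is an instance of the classical averaging principle (cf.\ \cite{BMP}).

\begin{lemma}\label{lem:ode}
Almost surely, as $\epsilon\to0$, $\xi_{\lfloor t/\epsilon\rfloor,a}$ converges locally uniformly in $t\ge0$ to the solution of
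\begin{equation}\label{ode}
\dot\lambda=\pi_af(w,\lambda),\qquad\dot w=\LL(\Phi_{ww})\,\Phi_{w\lambda}\,\dot\lambda,\qquad(w,\lambda)(0)=0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\varrho_k\in\RR^m$ be the first component of $r_k$, so that $\varrho_0=0$. If $i_k\ne a$, then $\xi_{k,a}$ does not change and $\varrho_{k+1}=T_{i_k}\varrho_k$. If $i_k=a$, then
\begin{gather*}
w_{k+1}=w_k-B_a\varrho_k,\qquad\lambda_{k+1}=\lambda_k+\epsilon f(\xi_{k,a}),\\
\varrho_{k+1}=(T_a-B_a\bar\Phi_{ww}B_a)\varrho_k+\epsilon B_a\bar\Phi_{w\lambda}f(\xi_{k,a}),
\end{gather*}
where the bars denote means over the segment from $\xi_{k,a}$ to $\xi_{k+1,a}$.

The iterates stay in $\RR^m\times[0,5]^n$, where $f$ is bounded and Lipschitz. By \eqref{contr}, all matrices multiplying $\varrho_k$ have norm at most some $\vartheta<1$. Hence $\varrho_k$ and the increments of $\xi_{k,a}$ are $O(\epsilon)$, uniformly in $k$ and in the path.

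Solve the recursion for $\varrho_k$, and replace the arguments of $f$ and $\nabla^2\Phi$ by $\xi_{k,a}$. The term originating $p$ steps earlier changes by $O(\epsilon^2p^2\vartheta^p)$. Extending the sum to the infinite past costs $O(\epsilon\vartheta^k)$. Thus
\begin{gather*}
\xi_{k+1,a}-\xi_{k,a}=\epsilon H_k(\xi_{k,a})+O(\epsilon^2+\epsilon\vartheta^k),\\
H_k:=1_{\{i_k=a\}}\big(-B_aU_k^-(\Phi_{ww})B_a\Phi_{w\lambda}f,\ f\big),
\end{gather*}
where $U_k^-$ is $U^-$ for the order shifted by $k$.

The vector fields $H_k$ form a stationary ergodic sequence, and they are uniformly bounded and uniformly Lipschitz on $\RR^m\times[0,5]^n$. Their mean $\bar H$ is the right side of \eqref{ode}. Apply Birkhoff's theorem on a countable dense set of points and use the Lipschitz bound. Almost surely,
$$
\epsilon\sum_{s/\epsilon\le k<t/\epsilon}H_k(\xi)\to(t-s)\bar H(\xi)\quad\text{for all $\xi$ and all $0\le s<t$.}
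$$
The piecewise linear interpolants of $\xi_{k,a}$ on the time scale $t=k\epsilon$ are uniformly Lipschitz. Freezing $\xi$ on short time intervals shows that each of their locally uniform limit points solves $\dot\xi=\bar H(\xi)$ with $\xi(0)=0$. This solution is unique, so the Arzel\`a--Ascoli theorem completes the proof.
\end{proof}

\subsection{\bf Unbounded iterates}

We now choose $\Phi$ so that each coordinate $\lambda_j$ in turn, as it passes from $1$ to $2$, displaces $w$ by the same nonzero vector. The displacements add up to a length of order $n$, whereas $\|\hat x\|$ is of order $\sqrt n$.

\begin{lemma}\label{lem:amp}
Let $0<\eta\le1/2$ and $N\ge1$. There are finite dimensional Euclidean spaces, an injective $A$ with $\|A_i\|^2<\eta$, an element $\hat x\ne0$, and a smooth block separable $\R$ with $\R(0)=0$, $\nabla\R(0)=0$ and $\|\nabla^2\R-I\|\le\eta$, such that for $y=A\hat x$ and $\gamma_i=1$
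$$
\PP\Big(\sup_k\|x_k\|>N\|\hat x\|\Big)>1-\frac1N .
$$
\end{lemma}

\begin{proof}
\emph{Step 1: one displacement.} Choose $v\in\RR^m$ with $B_a\CC B_av\ne0$, and a nonzero $\psi\in C_c^\infty(1,2)$. For small $\alpha>0$ define $c:\RR\to\RR^m$ by $c(1)=0$ and
\begin{equation}\label{curve}
c'=\LL(\alpha\psi'G)\,\alpha\psi'\,(v-Gc').
\end{equation}
With $t=\alpha\psi'$, this means $c'=t\,(I+t\LL(tG)G)^{-1}\LL(tG)v$. By \eqref{expand},
$$
c'=t\LL_0v+t^2B_a\CC B_av+O(t^3).
$$
Since $\int\psi'=0$, for small $\alpha$ we have
$$
\Delta:=c(2)=\alpha^2\Big(\int(\psi')^2\Big)B_a\CC B_av+O(\alpha^3)\ne0 .
$$
Let $\chi$ be smooth, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. For $w\in\RR^m$ and $s\in\RR$ put
$$
\phi(w,s):=\alpha\,\chi(|\tilde w|^2)\Big(\psi(s)\la v,\tilde w\ra+\tfrac12\psi'(s)\la G\tilde w,\tilde w\ra\Big),\qquad\tilde w:=w-c(s).
$$
The support of $\phi$ is a compact subset of $\RR^m\times(1,2)$. The function $\phi$ and its first two derivatives are $O(\alpha)$. On the curve $w=c(s)$ we have $\phi_{ww}=\alpha\psi'G$ and $\phi_{ws}=\alpha\psi'(v-Gc')$. So \eqref{curve} says that $c$ solves
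\begin{equation}\label{stage}
dw/ds=\LL(\phi_{ww})\phi_{ws}.
\end{equation}

\emph{Step 2: $n$ displacements.} Define
$$
\Phi(w,\lambda):=\sum_{j=1}^n\phi\big(w-(j-1)\Delta,\lambda_j\big)\,\chi\Big(\sum_{l>j}\lambda_l^2\Big).
$$
On the support of the $j$-th term we have $\lambda_j>1$ and $\sum_{l>j}\lambda_l^2\le1/2$. So the supports are pairwise disjoint. Therefore $|\nabla\Phi|+\|\nabla^2\Phi\|\le C\alpha$, with $C$ independent of $n$ and of small $\alpha$. Fix $\alpha$ with $C\alpha\le\eta/2$ and $\Delta\ne0$. Then $\|\nabla^2\R_a-I\|\le\eta$.

Consider the solution of \eqref{ode}. We have $\dot\lambda_j\le5\pi_a30^{-j}$ at all times, and $\dot\lambda_j\ge\pi_a30^{-j}$ whenever $\lambda_j\le2$. So $\lambda_j$ increases to $2$ at a time $t_j\le2\cdot30^j/\pi_a$, and it never falls below $2$ again. For $t\le t_j$ and $l>j$ we have $\lambda_l(t)\le10\cdot30^{j-l}$, whence $\sum_{l>j}\lambda_l(t)^2<1/4$. In particular $0=:t_0<t_1<\dots<t_n$, and $\lambda_j(t_{j-1})<1$.

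It follows that $\Phi=\phi(w-(j-1)\Delta,\lambda_j)$ in a neighbourhood of the trajectory on $[t_{j-1},t_j]$. There $w-(j-1)\Delta$, as a function of $s=\lambda_j$, solves \eqref{stage}. By uniqueness and induction on $j$,
$$
w=(j-1)\Delta+c(\lambda_j)\quad\text{on }[t_{j-1},t_j].
$$
Hence $w(t_n)=n\Delta$.

Choose $n$ with $n|\Delta|-2>4N\sqrt n$. We have $\|x_k\|\ge|w_k|-1$. By Lemma \ref{lem:ode} there is an $\epsilon<\eta$ such that, for $k=\lfloor t_n/\epsilon\rfloor$,
$$
\PP(\|x_k\|>N\|\hat x\|)>1-1/N .
$$

\emph{Step 3: injectivity.} Replace $A$ by the map $x\mapsto(Ax,\epsilon'x)$, and $y$ by $(y,\epsilon'\hat x)$. For the fixed $k$ above there are finitely many paths, and along each of them $x_k$ is continuous in $\epsilon'$. So all the strict inequalities persist for small $\epsilon'>0$.
\end{proof}

\begin{theorem}\label{thm:div}
Let the order be stationary and ergodic, let every index have positive probability, and suppose that the order is not a Markov chain. For every $\gamma>0$ and $0<\eta\le1/2$ there are separable Hilbert spaces $X_i$ and $\Y$, and
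\begin{enumerate}
\item[(i)] a compact injective operator $A$ with $\gamma\|A\|^2\le\eta$, and $y\in\operatorname{Ran}(A)$,
\item[(ii)] a differentiable block separable $\R:\X\to\RR$ such that $\nabla\R-I$ is Lipschitz with constant $\eta$,
\end{enumerate}
for which Algorithm \ref{alg} with exact data, $\xi_0=0$ and $\gamma_i=\gamma$ satisfies
$$
\sup_k\|x_k\|=\infty\quad\text{almost surely.}
$$
This problem satisfies Assumption \ref{ass} with $\kappa=(1-\eta)/2$.
\end{theorem}

\begin{proof}
By scaling $A$ and $y$ we may assume $\gamma=1$. For $j\ge1$ apply Lemma \ref{lem:amp} with $\eta/(bj)$ in place of $\eta$ and with $N=4^j$. This gives $A^{(j)}$, $\R^{(j)}$ and $\hat x^{(j)}$, with $\|A^{(j)}\|^2\le\eta/j$. Replacing $(\R,\hat x)$ by $(s^2\R(\cdot/s),s\hat x)$ multiplies all iterates by $s$ and preserves the bound on the Hessian. So we may assume $\|\hat x^{(j)}\|=2^{-j}$.

Form the Hilbert direct sums over $j$, block by block, and put
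$$
A:=\bigoplus_jA^{(j)},\qquad\R(x):=\sum_j\R^{(j)}(x^{(j)}),\qquad y:=A(\hat x^{(j)})_{j\ge1}.
$$
Properties (i) and (ii) are immediate, and $\gamma\|A\|^2\le\frac12<4\kappa$. The algorithm acts on each summand separately. In the $j$-th summand its iterates exceed $2^j$ in norm at some time, with probability greater than $1-4^{-j}$. The Borel--Cantelli lemma completes the proof.
\end{proof}

A stationary ergodic Markov chain in which every state has positive probability is irreducible. Theorems \ref{thm:exact}, \ref{thm:noisy} and \ref{thm:div} therefore give the following characterization.

\begin{corollary}\label{cor}
For a stationary ergodic order in which every index has positive probability, the following are equivalent.
\begin{enumerate}
\item[(a)] The order is a Markov chain.
\item[(b)] The conclusions of Theorems \ref{thm:exact} and \ref{thm:noisy} hold whenever Assumption \ref{ass} does.
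\item[(c)] The iterates for exact data are bounded with positive probability whenever Assumption \ref{ass} holds.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:ex}
Random reshuffling concatenates independent uniform permutations of $\{1,\dots,b\}$. After a shift by an independent uniform element of $\{0,\dots,b-1\}$ it is stationary and ergodic. For $b\ge2$ an index can occur twice in succession but never three times, so the shifted order is not a Markov chain. The shift is zero with probability $1/b$. Hence the conclusion of Theorem \ref{thm:div} holds for random reshuffling itself.

The same argument applies to a deterministic periodic order that contains every index. Its random shift has finitely many sample paths, so it is a Markov chain only if each index has a single successor. Thus such an order converges for all problems satisfying Assumption \ref{ass} if and only if its shortest period contains each index exactly once. For example, the periodic order $1,1,2$ can diverge, and so can the symmetric sweep $1,2,\dots,b,b-1,\dots,2$ for $b\ge3$.
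\end{remark}

\section{\bf Conclusions}\label{sect4}

Under Assumption \ref{ass}, block coordinate descent with a convex penalty is a strongly convergent regularization method for every irreducible Markov order. No tensor product structure, finite dimensionality or a priori bound on the iterates is needed. Among stationary ergodic orders that visit every block, the Markov chains are the only ones for which this holds for all such problems.

The divergent examples are infinite dimensional and use a specially constructed penalty. They do not decide how a non-Markovian order behaves for the quadratic penalty, or for a particular penalty such as total variation. We have also not studied convergence rates for the error, nor the dependence of the constants on the number of blocks and on the chain. These questions matter when choosing among the Markov orders in practice.

\begin{thebibliography}{99}

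\bibitem{BB} M. Benning and M. Burger, {\it Modern regularization methods for inverse problems}, Acta Numer., 27 (2018), pp. 1--111.

\bibitem{BRS} M. Benning, E. S. Riis and C.-B. Sch\"onlieb, {\it Bregman Itoh--Abe methods for sparse optimisation}, J. Math. Imaging Vision, 62 (2020), pp. 842--857.

\bibitem{BMP} A. Benveniste, M. M\'etivier and P. Priouret, {\it Adaptive Algorithms and Stochastic Approximations}, Springer, Berlin, 1990.

\bibitem{CP} P. L. Combettes and J.-C. Pesquet, {\it Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping}, SIAM J. Optim., 25 (2015), pp. 1221--1248.

\bibitem{DS} N. Dunford and J. T. Schwartz, {\it Linear Operators, Part I}, Interscience, New York, 1958.

\bibitem{J22} Q. Jin, {\it Convergence rates of a dual gradient method for constrained linear ill-posed problems}, Numer. Math., 151 (2022), pp. 841--871.

\bibitem{J26} Q. Jin, {\it On convergence rates of stochastic mirror descent method under the discrepancy principle}, arXiv:2611.38552, 2026.

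\bibitem{JL} Q. Jin and D. Liu, {\it Randomized block coordinate descent method for linear ill-posed problems}, arXiv:2405.13340, 2024.

\bibitem{JLZ} Q. Jin, X. Lu and L. Zhang, {\it Stochastic mirror descent method for linear ill-posed problems in Banach spaces}, Inverse Problems, 39 (2023), 065010.

\bibitem{JW} Q. Jin and W. Wang, {\it Landweber iteration of Kaczmarz type with general non-smooth convex penalty functionals}, Inverse Problems, 29 (2013), 085011.

\bibitem{RNH} S. Rabanser, L. Neumann and M. Haltmeier, {\it Analysis of the block coordinate descent method for linear ill-posed problems}, SIAM J. Imaging Sci., 12 (2019), pp. 1808--1832.

\bibitem{SSXY} T. Sun, Y. Sun, Y. Xu and W. Yin, {\it Markov chain block coordinate descent}, Comput. Optim. Appl., 75 (2020), pp. 35--61.

\bibitem{Z} C. Z\u alinescu, {\it Convex Analysis in General Vector Spaces}, World Scientific, River Edge, NJ, 2002.

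\end{thebibliography}
\end{document}
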